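# Nearly parametric estimation of the impulse responses of a discrete time stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider the hidden autoregression $X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}$, $Z_i=X_i+\varepsilon_i$, with Gaussian innovations, a mean reverting $b$, a function $\sigma$ bounded away from zero and infinity, and independent log-chi-square noise. If $b$ and $\sigma$ are only Hölder continuous, $b$ cannot be estimated faster than a power of $\ln n$. We prove that the effect of bounded additive shocks on the law of the process can nevertheless be estimated at the rate $n^{-1/2+o(1)}$. This holds for every Hölder exponent and uniformly over all horizons. Shocks chosen in reaction to the observations are also covered, with an error proportional to the horizon. For constant $\sigma$ and persistent $b$, the innovations may contain a bounded component of unknown law. One estimator, with no bandwidth or penalty, achieves all these bounds. Continuity cannot be dropped: for constant $\sigma$ and measurable $|b|\le B$, the minimax rate for the one-step response is $n^{-\min(1,\sigma^2/B)/2+o(1)}$.

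KEYWORDS. Bézout Identity; Deconvolution; Hidden Markov Model; Impulse Response; Minimax Rate; Stochastic Volatility.

## 1. Introduction

In a discrete time stochastic volatility model, the returns $Y_i=\exp(X_i/2)\eta_i$ are observed and the log-variance $X_i$ is not. With $Z_i=\ln Y_i^2$ and $\varepsilon_i=\ln\eta_i^2$, we study the model

$$
\begin{cases} Z_i=X_i+\varepsilon_i,\\ X_{i+1}=b(X_i)+\sigma(X_i)\xi_{i+1}+U_{i+1}.\end{cases}\tag{1}
$$

The three noise sequences are i.i.d. and mutually independent. The $\xi_i$ are standard Gaussian and the law of $\varepsilon_i$ is known. The bounded variables $U_i$ allow for non-Gaussian innovations, and the main case is $U_i=0$.

Comte, Lacour and Rozenholc (2010) estimate $b$ and $\sigma^2$ by quotients of adaptive deconvolution estimators, with an estimator of the stationary density $f$ as denominator. For Gaussian $\eta_i$ and functions of finite smoothness, their rates are powers of $\ln n$. The same is true for the transition density (Lacour (2008)) and in regression with supersmooth errors in variables (Fan and Truong (1993)). For $b$ itself, no method avoids such rates (Proposition 4.1).

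A main reason for wanting $b$ and $\sigma$, however, is to know how volatility propagates. If the log-variance is raised by $d$ today, what is its law $h$ days later? This is a nonlinear impulse response, in the spirit of Gallant *et al.* (1993) and Koop *et al.* (1996). The simplest example is the one-step mean response

$$
I=\mathbb E\,b(X_0+d)-\mathbb E\,b(X_0)=\int b(x)\{f(x-d)-f(x)\}\,dx.\tag{2}
$$

It describes an experiment that was never performed, on a process that is never seen. Bounding the error of a plug-in estimator by the error on $b$ gives only a logarithmic rate.

We show that the responses are much easier to learn than the functions that generate them. Assume log-chi-square noise, a mean reverting $b$, and $\sigma$ bounded above and below. Our results are as follows.

- If $U_i=0$ and $b,\sigma$ lie in a Hölder ball of any positive order, all responses to bounded additive shocks are estimated simultaneously at the rate $n^{-1/2+o(1)}$. The same holds when $U_i$ has an unknown law, provided $\sigma$ is constant and $b$ is Hölder and persistent.
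- In both cases the fitted model also predicts every experiment of length $h$ in which bounded shocks react to past observations, with error $h\,n^{-1/2+o(1)}$.
- If $U_i=0$, $\sigma$ is constant and we only know that $|b|\le B$, the minimax rate for (2) is $n^{-\min(1,\sigma^2/B)/2+o(1)}$. The exponent comes from the complex zeros of $f$.
- The upper bounds rest on a stability inequality for the law of three consecutive observations. It fails for the law of two, on which the quotient estimators are based.

Estimators of nonlinear impulse responses are available when the series is observed; see Gouriéroux and Lee (2023) and Ballarin (2023). For hidden autoregressions, Dedecker *et al.* (2014) obtain parametric rates when $b$ is parametric, and Gassiat *et al.* (2020) prove nonparametric consistency with unknown noise. Butucea and Comte (2009) treat linear functionals of a deconvolved density, where no division by $f$ occurs. We know of no earlier polynomial rate for (2) over Hölder classes under supersmooth noise.

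Several ideas are borrowed. Our estimator has a plug-in property of the kind described by Bickel and Ritov (2003). Lagged observations serve as instruments in Hu and Shum (2012). Miao *et al.* (2018) identify causal effects from proxies by solving an integral equation under completeness conditions; here we construct the solution of an analogous equation and bound its size. Removing zeros by a Bézout identity is classical in multichannel deconvolution (Casey and Walnut (1994)). It is used there in the frequency variable, and we use it in the state variable.

Section 2 sets out the assumptions and defines the experiments. Section 3 gives the estimator and its risk bounds, and Section 4 the lower bounds. The proofs occupy Sections 5 to 7, and Section 8 states two classical tools.

## 2. General setting and assumptions

### 2.1. The principle

We begin with an informal description. Deconvolution gives the low frequencies of $bf$ with great accuracy. To estimate $\int pb$ for a smooth $p$, the quotient strategy integrates $bf$ against $p/f$. Under log-chi-square noise, this is nearly free of cost if $p/f$ is holomorphic for $|\operatorname{Im}z|<\pi/2$. The function $f$ is entire, but it can vanish close to the real axis, and its zeros let the high frequencies of $bf$ leak into the result.

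We therefore replace $f$ by $\psi(y)=f(y)\,\mathbb E[\chi(X_{-1})\mid X_0=y]$, where $\chi$ is a narrow Gaussian weight. The low frequencies of $b\psi$ are also accessible. For Gaussian innovations, centre $\chi$ at the most likely predecessor of a point $m$. Then, near $m$, $\psi$ is close to a multiple of a single Gaussian density, which has no zeros. For non-Gaussian innovations we use several weights, chosen so that the resulting functions have no common zero.

### 2.2. Notations and Assumptions

We write $u^*(t)=\int e^{itx}u(x)dx$, and $\phi_\tau$ for the $\mathcal N(0,\tau^2)$ density. Both the $\mathbb L^1$ norm and the total variation norm are written $\|\cdot\|_1$. The noise has a known density $f_\varepsilon$.

**A1** There are $A_0,\mu>0$ and $\gamma\ge0$ such that $|f_\varepsilon^*(t)|\ge A_0^{-1}(1+|t|)^{-\gamma}e^{-\mu|t|}$ for all $t$.

**A2** With the same constants, $|f_\varepsilon^*(t)|\le A_0(1+|t|)^{\gamma}e^{-\mu|t|}$. Moreover $\mathbb Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$.

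For standard Gaussian $\eta_i$,

$$
f_\varepsilon(x)=(2\pi)^{-1/2}\exp(x/2-e^x/2),\qquad |f_\varepsilon^*(t)|=(\cosh\pi t)^{-1/2},\tag{3}
$$

so both assumptions hold with $\mu=\pi/2$. Assumption A1 also covers ordinary smooth noise, but not Gaussian $\varepsilon_i$. Assumption A2 is used only for experiments with feedback.

A model is a triple $\theta=(b,\sigma,Q)$, where $Q$ is the law of $U_1$. Fix $a\in(0,1)$, $B>0$ and $0<\sigma_0\le\sigma_1$. Let $\Theta$ be the set of models satisfying the following condition.

**A3** The functions $b,\sigma$ are Borel, $|b(x)|\le a|x|+B$, $\sigma_0\le\sigma(x)\le\sigma_1$, and $Q([-B,B])=1$.

The transition density is

$$k(x,y)=\int\phi_{\sigma(x)}(y-b(x)-u)\,Q(du).$$

It has a unique stationary density $f$ (Lemma 5.1). The data $Z_1,\dots,Z_n$ come from the stationary process.

Fix $\alpha\in(0,1]$, $K>0$ and $0<\kappa<\min(a,K)$. Call $\theta$ *Hölder* if

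$$|b(x)-b(x')|+|\sigma(x)-\sigma(x')|\le K|x-x'|^\alpha\quad\text{whenever }|x-x'|\le1.$$

We consider three subsets of $\Theta$, each with an exponent $\nu^*$.

| Class | Conditions | $\nu^*$ |
|---|---|---|
| $\Theta_1$ | $\theta$ is Hölder and $U_1=0$ | $1$ |
| $\Theta_2$ | $\theta$ is Hölder, $\sigma$ is constant, and $\lvert b(x+1)-b(x)\rvert\ge\kappa$ for all $x$ | $1$ |
| $\Theta_3$ | $\lvert b\rvert\le B$, $\sigma\equiv\sigma_0$ and $U_1=0$ | $\min\{1,\pi\sigma_0^2/(2\mu B)\}$ |

The last condition in $\Theta_2$ is what we call persistence. Linear drifts with slope between $\kappa$ and $\min(a,K)$ belong to this class, and $Q$ is an arbitrary law on $[-B,B]$.

### 2.3. The experiments

Fix $D>0$ and $\tau_0\in(0,\sigma_0]$. An *experiment* $\mathcal E$ starts either from the stationary law of the model or from $X_0\sim\mathcal N(m,\tau_0^2)$ with $|m|\le D$. It then runs

$$
X_j=b(X_{j-1})+\sigma(X_{j-1})\xi_j+U_j+d_j,\qquad Z_j=X_j+\varepsilon_j.
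$$

Each shock $d_j=d_j(Z_0,\dots,Z_{j-1})$ is a Borel function with values in $[-D,D]$. The experiment is *open-loop* if the $d_j$ are deterministic.

Let $p^{\mathcal E}_{\theta,h}$ be the law of $X_h$, and $P^{\mathcal E}_{\theta,h}$ the law of $(Z_0,\dots,Z_{h-1},X_h)$. Our two losses are

$$
\mathcal D_0(\theta,\tilde\theta)=\sup_{h\ge1}\ \sup_{\mathcal E\text{ open-loop}}\|p^{\mathcal E}_{\theta,h}-p^{\mathcal E}_{\tilde\theta,h}\|_1,\qquad
\mathcal D_1(\theta,\tilde\theta)=\sup_{h\ge1}\ \sup_{\mathcal E}\frac1h\|P^{\mathcal E}_{\theta,h}-P^{\mathcal E}_{\tilde\theta,h}\|_1 .
$$

An impulse corresponds to $d_1=d$ and $d_j=0$ afterwards. A permanent change corresponds to $d_j\equiv d$. The Gaussian initial laws give state-dependent responses at the fixed resolution $\tau_0$, which may be arbitrarily small.

## 3. Estimation of the responses

### 3.1. The steps of the estimation

*First step: the contrast.* Let $\Phi_\theta$ be the characteristic function of $(Z_{-1},Z_0,Z_1)$, and set

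$$
\hat\Phi_n(v)=\frac1{n-2}\sum_{j=2}^{n-1}e^{i(v_1Z_{j-1}+v_2Z_j+v_3Z_{j+1})},\qquad
\|F\|_\circ^2=\int_{\mathbb R^3}\frac{|F(v)|^2\,dv}{\prod_l(1+v_l^2)}.
$$

Put $\rho(\theta,\tilde\theta)=\|\Phi_\theta-\Phi_{\tilde\theta}\|_\circ$.

*Second step: the fitted model.* Enumerate a countable $\rho$-dense subset of $\Theta$. Let $\hat\theta$ be its first element such that

$$
\|\hat\Phi_n-\Phi_{\hat\theta}\|_\circ\le\inf_{\theta\in\Theta}\|\hat\Phi_n-\Phi_\theta\|_\circ+n^{-1/2}.\tag{4}
$$

*Last step: the responses.* The outcome of an experiment is estimated by its outcome in the model $\hat\theta$.

The minimization is over the whole of $\Theta$. It uses neither $\alpha,K,\kappa$ nor the class to which the true model belongs.

### 3.2. Risk bounds

THEOREM 3.1. *Assume A1. Let $\Theta'$ be one of $\Theta_1,\Theta_2,\Theta_3$, with exponent $\nu^*$. For every $\nu\in(0,\nu^*)$ there is a constant $C$ such that, for $n\ge3$,*

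$$\sup_{\theta\in\Theta'}\mathbb E_\theta\,\mathcal D_0(\theta,\hat\theta)^2\le Cn^{-\nu}.$$

*If A2 also holds, the same bound holds for $\mathcal D_1$.*

COROLLARY 3.1. *Under A1, for the same $\Theta'$ and $\nu$,*

$$
\sup_{\theta\in\Theta'}\mathbb E_\theta\sup_{h,\mathcal E,g}\Big|\int g\,dp^{\mathcal E}_{\hat\theta,h}-\int g\,dp^{\mathcal E}_{\theta,h}\Big|^2\le Cn^{-\nu}.
$$

*The inner supremum is over $h\ge1$, open-loop experiments, and Borel functions with $|g(x)|\le e^{|x|}$.*

This covers the responses of the log-variance, of the variance and of exceedance probabilities.

The bound on $\mathcal D_1$ applies to decisions. Take a payoff in $[0,1]$ depending on $(Z_0,\dots,Z_{h-1},X_h)$ and on the shocks. A feedback rule that is optimal in the fitted model is then within $h\mathcal D_1(\theta,\hat\theta)$ of optimal in the true one, although the data contain no intervention.

Theorem 3.1 follows from a deterministic inequality: a model that nearly matches the law of three observations nearly matches every experiment.

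THEOREM 3.2. *Assume A1, and let $\Theta'$ and $\nu$ be as in Theorem 3.1. There is a constant $C$ such that*

$$\mathcal D_0(\theta,\tilde\theta)\le C\rho(\theta,\tilde\theta)^\nu\qquad\text{for all }\theta\in\Theta',\ \tilde\theta\in\Theta .$$

*If A2 also holds, the same bound holds for $\mathcal D_1$.*

These results have limits. We do not determine the factor $n^{o(1)}$, and we give no algorithm for (4). A nonconstant $\sigma$ and an unknown $Q$ are treated separately, not together. Shocks are measured in units of $X$, not in units of the unknown $\sigma(X)$.

## 4. Lower bounds

In this section the noise is (3). We fix $d$ with $0<|d|\le D$ and write $I(\theta)$ for the response (2).

THEOREM 4.1. *With infima over all estimators based on $Z_1,\dots,Z_n$,*

$$
\inf_{\hat I}\sup_{\theta\in\Theta_l}\mathbb E_\theta(\hat I-I(\theta))^2=
\begin{cases}n^{-1+o(1)},&l=1,2,\\ n^{-\min(1,\,\sigma_0^2/B)+o(1)},&l=3.\end{cases}
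$$

Thus $\hat\theta$ attains the optimal exponent on all three classes. Without continuity there is a transition at $B=\sigma_0^2$, and any Hölder bound removes it.

The next statement confirms that $b$ itself remains hard to estimate on $\Theta_1$.

PROPOSITION 4.1. *There is $c>0$ such that, for large $n$,*

$$\inf_{\hat b}\sup_{\theta\in\Theta_1}\mathbb E_\theta\int_0^1(\hat b-b)^2\ge c(\ln n)^{-2\alpha}.$$

Lastly, Theorem 3.2 is false for pairs of observations, even in total variation.

PROPOSITION 4.2. *Suppose that $B>\sigma_0^2$ and that $K$ is large enough. There exist $\nu<1$, $c>0$, models $\theta_0,\theta_1,\dots$ in $\Theta_1$, and positive numbers $\delta_l\to0$ with the following property. The laws of $(Z_0,Z_1)$ under $\theta_l$ and $\theta_0$ are within $\delta_l$ in total variation, and $|I(\theta_l)-I(\theta_0)|\ge c\delta_l^{\nu}$.*

## 5. Proofs of the upper bounds

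The constants $c,C$ are positive and may change from line to line. We use a large parameter $L$ and write $\delta=e^{-L}$. All constants and all terms $o(L)$ are uniform over models, experiments, times and the variables $m,s,t$. They may depend on the constants of Section 2 and on the fixed numbers $\nu,R,H,C_0$ introduced below.

### 5.1. Two lemmas on the hidden chain

LEMMA 5.1. *The following hold for $\theta\in\Theta$.*

*(a) There is a unique stationary density $f$, and the stationary chain is $\beta$-mixing with coefficients at most $Ce^{-c\ell}$. Under the same deterministic shocks, two initial laws with bounded second moments are within $Ce^{-c\ell}$ in total variation after $\ell$ steps.*

*(b) In every experiment, $\mathbb Ee^{cX_j^2}\le C$ and $\mathbb E\exp(c\sum_{i=j+1}^{j+\ell}X_i^2)\le C^\ell$.*

*(c) We have $c\exp(-y^2/(2\sigma_0^2)-C|y|)\le f(y)\le Ce^{-cy^2}$ and $|f'(y)|\le C(1+|y|)f(y)$.*

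*Proof.* With $a'=(1+a^2)/2$, Assumption A3 gives

$$X_j^2\le a'X_{j-1}^2+C(1+\xi_j^2).\tag{5}$$

The densities $k(x,y-d)$, $|d|\le D$, are bounded below on compact sets. Theorem 8.1, with Lyapunov function $x^2$, gives (a).

Iterating (5) gives the first bound in (b). For the stationary law, start at $0$ and let $j\to\infty$. Summing (5) over $i=j+1,\dots,j+\ell$ gives the second bound.

For (c), write $f(y)=\int f(x)k(x,y)dx$. The lower bound follows by restricting $x$ to a fixed compact set of probability at least $1/2$. The upper bound follows from (b), by separating the event $|b(X_0)+U_1|>|y|/2$. Finally,

$$|\partial_yk(x,y)|\le C(1+|x|+|y|)k(x,y).$$

If $C'$ is large, the points $|x|>C'(1+|y|)$ contribute at most $f(y)$ to $|f'(y)|$, by (b) and the lower bound on $f$. The other points contribute at most $C(1+|y|)f(y)$. $\square$

The next lemma shows that bounded shocks cannot take the chain far outside the region visited by the data.

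LEMMA 5.2. *In every experiment, for every $j\ge0$ and every Borel $g:\mathbb R\to[0,2]$,*

$$\mathbb E\,g(X_j)\le e^{o(L)}\int gf+C\delta .$$

*Proof.* Let $\ell=\lceil L^{1/3}\rceil$. Let $\Omega$ be the event that $|X_i|\le C_1\sqrt L$ for $\max(j-\ell,0)\le i\le j$. For $C_1$ large, $\mathbb P(\Omega^c)\le\delta$.

If $|x|,|y|\le C_1\sqrt L$ and $|d|\le D$, then $k(x,y-d)\le e^{C\sqrt L}k(x,y)$. This bounds the conditional density of each step, whatever the feedback rule. Suppose that $\max(j-\ell,0)\le i\le j$ and that the density of $X_i$ is at most $\Lambda f$ on a set $E$. Since $f$ is invariant under $k$,

$$
\mathbb E[g(X_j)\mathbf 1_\Omega\mathbf 1_{X_i\in E}]\le\Lambda e^{C\ell\sqrt L}\int gf.\tag{6}
$$

If $j\le\ell$, use (6) with $i=0$ and $E=[-C_1\sqrt L,C_1\sqrt L]$. Lemma 5.1(c) allows $\Lambda=e^{C\sqrt L}$ for both kinds of initial law.

If $j>\ell$, use (6) for each $i\in(j-\ell,j]$, with $E=\{x:x^2\le L^{5/6}\}$. The density of $X_i$ is bounded, so we may take $\Lambda=\exp(CL^{5/6})$. By Lemma 5.1(b), the probability that none of these $X_i$ lies in $E$ is at most $C^\ell\exp(-c\ell L^{5/6})\le\delta$.

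In both cases $\ln\Lambda+\ell\sqrt L=o(L)$, which proves the lemma. $\square$

### 5.2. The information contained in three observations

Let $\theta,\tilde\theta\in\Theta$ satisfy $\rho(\theta,\tilde\theta)\le\delta$. A tilde marks the quantities attached to $\tilde\theta$. Put

$$
\beta_t(x)=\int e^{ity}k(x,y)dy,\qquad u_t=\beta_t-\tilde\beta_t,\qquad W(t)=(1+|t|)^{\gamma+1}e^{\mu|t|}.
$$

Then $|u_t|\le2e^{-\sigma_0^2t^2/2}$ and $W(s+t)\le W(s)W(t)$.

A *weight* is either the constant function $1$ or a function

$$\chi(x)=\exp\{-(x-x_0)^2/(2w^2)\},\qquad w^2=(\ln L)/L,\quad x_0\in\mathbb R.$$

Given a weight, set

$$\psi(y)=\int\chi(x)f(x)k(x,y)dx.$$

This is an entire function, with $0\le\psi\le f$ on $\mathbb R$. The function $\tilde\psi$ is defined with the same weight.

LEMMA 5.3. *Under A1, for every weight and all real $s,t$,*

$$\|\psi-\tilde\psi\|_1\le\delta e^{o(L)},\qquad |(\psi u_t)^*(s)|\le\delta e^{o(L)}W(s).$$

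*Proof.* Let $\Psi$ be the difference between the characteristic functions of $(X_{-1},X_0,X_1)$ in the two models. Put $\mathbf W(v)=W(v_1)W(v_2)W(v_3)$. By A1, $\int|\Psi|^2/\mathbf W^2\le C\delta^2$.

We first turn this into a pointwise bound. Let $\zeta$ be the indicator of $[-T,T]^3$ convolved with the standard Gaussian density, where $T=C\sqrt L$. For $C$ large, $\mathbb E[1-\zeta(X_{-1},X_0,X_1)]\le\delta$ in both models. Also $|\zeta^*(v)|\le(2T)^3e^{-|v|^2/2}$. Fourier inversion and the Cauchy–Schwarz inequality give

$$
|\Psi(v)|\le2\delta+CT^3\int|\Psi(v-v')|e^{-|v'|^2/2}dv'\le CT^3\delta\,\mathbf W(v).
$$

By the Markov property, $(\psi\beta_t)^*(s)=\mathbb E[\chi(X_{-1})e^{isX_0+itX_1}]$. A nonconstant weight equals $\int e^{iv(x-x_0)}\phi_{1/w}(v)dv$, and $\int W\phi_{1/w}\le Ce^{C/w^2}=e^{o(L)}$. Hence, for every weight,

$$
|(\psi\beta_t-\tilde\psi\tilde\beta_t)^*(s)|\le\delta e^{o(L)}W(s)W(t).\tag{7}
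$$

Use (7) with $t=0$ for $|s|\le C\sqrt L$, and use $|(\psi-\tilde\psi)^*(s)|\le2e^{-\sigma_0^2s^2/2}$ for larger $|s|$. This gives $\sup|\psi-\tilde\psi|\le\delta e^{o(L)}$. Both functions have mass at most $\delta$ outside $[-C\sqrt L,C\sqrt L]$, so the first claim follows.

For $|t|\le\sqrt{2L}/\sigma_0$, the second claim follows from (7), the first claim and the identity

$$\psi u_t=(\psi\beta_t-\tilde\psi\tilde\beta_t)-(\psi-\tilde\psi)\tilde\beta_t.$$

For larger $|t|$ it holds because $|u_t|\le2\delta$. $\square$

### 5.3. The division step

We now remove the factor $\psi$ from Lemma 5.3. Define the rectangle

$$\mathcal R_m=\{z\in\mathbb C:|\operatorname{Re}z-m|\le R,\ |\operatorname{Im}z|\le H\}.$$

The following lemma is the only place where the class $\Theta'$ matters. It is proved in Section 6.

LEMMA 5.4. *Fix $R,H,C_0>0$, with $H<\pi\sigma_0^2/(2B)$ if $\Theta'=\Theta_3$. Let $L$ be large, $\theta\in\Theta'$ and $|m|\le C_0\sqrt L$. There are finitely many weights $\chi_l$, with associated functions $\psi_l$, and functions $g_l$ holomorphic near $\mathcal R_m$, such that*

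$$\sum_lg_l\psi_l=1\ \text{ on }\mathcal R_m,\qquad \sum_l\sup_{\mathcal R_m}|g_l|\le\frac{e^{o(L)}}{f(m)}.$$

LEMMA 5.5. *In the setting of Lemmas 5.3 and 5.4, let $0<\nu'<\min(1,H/\mu)$ and $\tau^2=R^2/(2L)$. For all real $s,t$,*

$$
\Big|\int\phi_\tau(y-m)u_t(y)e^{isy}dy\Big|\le\frac{\delta^{\nu'-H^2/R^2}e^{o(L)}}{f(m)}\,W(s).\tag{8}
$$

*Proof.* The region $|y-m|>R$ contributes at most $4\delta$, which is acceptable because $f$ is bounded. On the remaining interval, insert $1=\sum_lg_l\psi_l$ and consider one term. Write $q=\phi_\tau(\cdot-m)g_l$ and $G=\sup_{\mathcal R_m}|g_l|$. For real $y\ne m\pm R$, Cauchy's formula reads

$$
q(y)\mathbf 1_{|y-m|<R}=\frac1{2\pi i}\oint_{\partial\mathcal R_m}\frac{q(z)}{z-y}dz.\tag{9}
$$

We integrate (9) against $\psi_l(y)u_t(y)e^{isy}$ over $\mathbb R$. For $|v|\le H$ we have $|\phi_\tau(x+iv)|\le\delta^{-H^2/R^2}\phi_\tau(x)$.

On the vertical sides, $|q|\le CG\sqrt L\,\delta^{1-H^2/R^2}$. Moreover $|\psi_lu_t|\le2f$, and

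$$\sup_{x\in\mathbb R}\int\!\!\int_{-H}^H\frac{f(y)}{|x+iv-y|}\,dv\,dy\le C,$$

because $f$ is a bounded density and $1/|z|$ is locally integrable in the plane. These sides therefore contribute at most $CG\sqrt L\,\delta^{1-H^2/R^2}$.

On the horizontal side $\operatorname{Im}z=\pm H$, use

$$\frac1{z-y}=\mp i\int_0^\infty e^{\pm iv(z-y)}dv.$$

The two horizontal sides then contribute at most

$$G\,\delta^{-H^2/R^2}\int e^{-H|v|}\,|(\psi_lu_t)^*(s+v)|\,dv.$$

By Lemma 5.3,

$$|(\psi_lu_t)^*(s+v)|\le\min\{2,\delta e^{o(L)}W(s)W(v)\}\le\delta^{\nu'}e^{o(L)}W(s)W(v)^{\nu'}.$$

Since $\nu'\mu<H$, the integral $\int e^{-H|v|}W(v)^{\nu'}dv$ is finite. Summing over $l$ proves (8). $\square$

### 5.4. Proof of Theorem 3.2

Choose $H$ as allowed in Lemma 5.4 and $\nu'$ with $\nu<\nu'<\min(1,H/\mu)$. Then choose $R$ so large that $\nu''=\nu'-H^2/R^2>\nu$. Both losses are bounded by $2$. It is therefore enough to bound them by $\delta^{\nu''}e^{o(L)}$ whenever $\rho(\theta,\tilde\theta)\le\delta$ and $L$ is large.

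We first treat $\mathcal D_1$, under A2. Let $\tau$ be as in Lemma 5.5, so that $\tau\le\tau_0/2$ for large $L$. Splitting the Gaussian innovation, or the Gaussian initial variable, we can write

$$X_j=M_j+\tau N_j,$$

where $N_j$ is standard Gaussian and independent of $(M_j,Z_0,\dots,Z_{j-1})$. A stationary $X_0$ is split by generating it from $X_{-1}$. Since $\phi_{\sqrt{s^2-\tau^2}}\le2\phi_s$ for $s\ge2\tau$, the density of $M_j$ is at most twice that of $X_j$.

Define the one-step error

$$
r(m)=\iint\Big|\int\phi_\tau(x-m)f_\varepsilon(z-x)(k-\tilde k)(x,y)\,dx\Big|\,dz\,dy\ \le2 .
$$

Consider the hybrid experiments that follow $\theta$ up to $X_j$ and use $\tilde k$ afterwards. Two successive hybrids differ only in the conditional law of $(Z_j,X_{j+1}-d_{j+1})$ given $(M_j,Z_0,\dots,Z_{j-1})$. The norm of this difference is $r(M_j)$. Telescoping gives

$$
\|P^{\mathcal E}_{\theta,h}-P^{\mathcal E}_{\tilde\theta,h}\|_1\le\|f-\tilde f\|_1+\sum_{j=0}^{h-1}\mathbb E_\theta\,r(M_j).\tag{10}
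$$

Lemma 5.3 with $\chi=1$ bounds the first term by $\delta e^{o(L)}$.

Choose $C_0$ so that $\mathbb P(|M_j|>C_0\sqrt L)\le\delta$, and let $|m|\le C_0\sqrt L$. The function of $(z,y)$ inside the absolute value defining $r(m)$ has Fourier transform

$$f_\varepsilon^*(s)\int\phi_\tau(x-m)u_t(x)e^{isx}dx.$$

This is bounded by $2|f_\varepsilon^*(s)|e^{-\sigma_0^2t^2/2}$, whose integral outside $[-CL,CL]^2$ is at most $\delta$. Inside this square, we use (8) and the bound $|f_\varepsilon^*(s)|W(s)\le A_0(1+|s|)^{2\gamma+1}$. Fourier inversion bounds the function uniformly by $\delta^{\nu''}e^{o(L)}/f(m)$.

The function is a difference of two probability densities. By A2 and A3, each has mass at most $\delta$ outside $[-CL,CL]^2$. Hence

$$r(m)f(m)\le\delta^{\nu''}e^{o(L)}\qquad\text{for }|m|\le C_0\sqrt L.$$

Apply Lemma 5.2 to $g=r\mathbf 1_{[-C_0\sqrt L,C_0\sqrt L]}$. This gives

$$\mathbb E_\theta\,r(M_j)\le2\delta+2\mathbb E_\theta\, g(X_j)\le\delta^{\nu''}e^{o(L)}.$$

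With (10), this proves the bound on $\mathcal D_1$.

For $\mathcal D_0$, the observations play no role in the experiment. We repeat the argument with

$$r(m)=\int\Big|\int\phi_\tau(x-m)(k-\tilde k)(x,y)dx\Big|dy.$$

Only the case $s=0$ of (8) is needed, so A2 is not used. We obtain $\|p^{\mathcal E}_{\theta,h}-p^{\mathcal E}_{\tilde\theta,h}\|_1\le h\delta^{\nu''}e^{o(L)}$, which suffices for $h\le\ell=\lceil CL\rceil$.

If $h>\ell$, replace the law of $X_{h-\ell}$ in each model by its stationary law. By Lemma 5.1, this changes the law of $X_h$ by at most $\delta$ when $C$ is large. We are then back to the horizon $\ell$. $\square$

### 5.5. Proofs of Theorem 3.1 and Corollary 3.1

By Lemma 5.1(a), $\mathbb E|\hat\Phi_n(v)-\Phi_\theta(v)|^2\le C/n$ uniformly in $v$. By (4),

$$\rho(\theta,\hat\theta)\le2\|\hat\Phi_n-\Phi_\theta\|_\circ+n^{-1/2}.$$

Thus $\mathbb E\rho(\theta,\hat\theta)^2\le C/n$. Theorem 3.2 and Jensen's inequality give Theorem 3.1.

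For any $q>1$ and two laws $p,\tilde p$, Hölder's inequality gives

$$\Big|\int g\,d(p-\tilde p)\Big|\le\|p-\tilde p\|_1^{1-1/q}\Big(\int e^{q|x|}d(p+\tilde p)\Big)^{1/q}.$$

For the laws in the corollary, the last factor is bounded by Lemma 5.1(b). Apply Theorem 3.1 with an exponent between $\nu$ and $\nu^*$, and take $q$ large. $\square$

## 6. Proof of Lemma 5.4

For $\Theta_1$ and $\Theta_2$, let $x_0$ maximize the continuous function $F(x)=f(x)k(x,m)$. We have $F(0)\ge e^{-CL}$ and $F(x)\le Ce^{-cx^2}$. It follows that

$$
|x_0|\le C\sqrt L,\qquad f(m)=\int F\le C\sqrt L\,F(x_0).\tag{11}
$$

In both cases $z$ ranges over the complex disc $|z|\le R'$, where $R'=R+H+1$.

### 6.1. The class $\Theta_1$

We use a single weight, centred at $x_0$. Write $\omega=|x-x_0|$, and $\Delta G=G(x)-G(x_0)$ for any function $G$ of $x$. Put

$$
A(x)=\frac{m-b(x)}{\sigma(x)},\qquad
\Gamma(x,z)=-\frac{zA(x)}{\sigma(x)}-\frac{z^2}{2\sigma^2(x)},\qquad
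V(x)=\ln\frac{F(x_0)}{F(x)}+\frac{\omega^2}{2w^2}.
$$

Both terms of $V$ are nonnegative. Since $k(x,m+z)=k(x,m)e^{\Gamma(x,z)}$,

$$
\psi(m+z)=F(x_0)\,e^{\Gamma(x_0,z)}\int e^{-V(x)}e^{\Delta\Gamma}\,dx.\tag{12}
$$

We claim that, for large $L$,

$$
|\Delta\Gamma|\le L^{-\alpha/20}(1+V(x))\qquad\text{for all }x.\tag{13}
$$

Hölder continuity alone does not give this, because $A$ may be of order $\sqrt L$. The point is that a large change in $A$ also makes $V$ large.

*Case $\omega\le L^{-1/8}$.* Put $\epsilon=L^{-\alpha/8}$, so that $|\Delta b|+|\Delta\sigma|\le K\epsilon$. The relation $A\sigma=m-b$ gives

$$\sigma(x)\Delta A+A(x_0)\Delta\sigma=-\Delta b.\tag{14}$$

We use (14) in two ways. First, it gives $|A(x_0)\Delta\sigma|\le C(|\Delta A|+\epsilon)$, and therefore

$$|\Delta\Gamma|\le C(|\Delta A|+\epsilon).$$

Second, it gives $|\Delta A|\le C\epsilon(1+|A(x_0)|)$. Multiply this by $|\Delta A|$ and use $2A(x_0)\Delta A=\Delta(A^2)-(\Delta A)^2$. After absorbing the term $C\epsilon(\Delta A)^2$ into the left side, we get

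$$(\Delta A)^2\le C\epsilon\,(1+|\Delta(A^2)|).$$

Now

$$\ln\frac{F(x_0)}{F(x)}=\tfrac12\Delta(A^2)+\Delta\ln\sigma-\Delta\ln f,$$

and the left side lies in $[0,V]$. By Lemma 5.1(c) and (11), $|\Delta\ln f|\le C\sqrt L\,\omega\le C\sqrt{V\ln L}$. Hence $|\Delta(A^2)|\le C\sqrt{\ln L}\,(1+V)$. Combining these bounds,

$$|\Delta\Gamma|\le CL^{-\alpha/16}(\ln L)^{1/4}(1+V),$$

which implies (13).

*Case $\omega>L^{-1/8}$.* Here $|\Delta\Gamma|\le C(\sqrt L+\omega)$ and $V\ge\omega^2L/(2\ln L)$. So $|\Delta\Gamma|\le CL^{-1/4}(\ln L)V$, and (13) holds again.

Let $J=\int e^{-V}$. If $\omega\le L^{-1/\alpha}$, then (14) gives $|\Delta A|\le CL^{-1/2}$, so $|\Delta(A^2)|\le C$ and $V\le C$. Thus $J\ge cL^{-1/\alpha}$.

Split the integral in (12) according to whether $V\le(\ln L)^2$. By (13),

$$
\int e^{-V}|e^{\Delta\Gamma}-1|\le o(1)J+C\int_{V>(\ln L)^2}e^{-V/2}
\le o(1)J+Ce^{-(\ln L)^2/4}\int e^{-\omega^2/(8w^2)}dx=o(J).
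$$

The integral in (12) therefore has modulus at least $J/2$. Since $|\Gamma(x_0,z)|\le C\sqrt L$, (11) yields

$$|\psi(m+z)|\ge e^{-C\sqrt L}f(m).$$

We take $g_1=1/\psi$.

### 6.2. The class $\Theta_2$

Here $k(x,y)=q(y-b(x))$ with $q=\phi_\sigma*Q$, and $q$ may have complex zeros. Put $m_0=m-b(x_0)$. Let $Q_0$ be the probability measure proportional to $\phi_\sigma(m_0-u)Q(du)$, and define

$$
S(z)=\int e^{zu/\sigma^2}Q_0(du),\qquad S_v(z)=e^{zv/\sigma^2}\,\frac{S(z-v)}{S(-v)}\quad(v\in\mathbb R).
$$

With $v(x)=b(x)-b(x_0)$, a direct computation gives

$$
k(x,m+z)=k(x,m)\,e^{-(m_0z+z^2/2)/\sigma^2}S_{v(x)}(z).\tag{15}
$$

We have $S(0)=1$ and $|S(z)|\le e^{B|z|/\sigma_0^2}$ on $\mathbb C$. By Jensen's formula, $S$ has fewer than $N$ zeros in the disc of radius $R'+\kappa$, for some integer $N$ depending only on the fixed constants.

By persistence and continuity, there are $x_1,\dots,x_N\in[x_0,x_0+1]$ with $v_l:=v(x_l)=\pm l\kappa/N$, the sign being the same for all $l$. The functions $S_{v_1},\dots,S_{v_N}$ have no common zero in $|z|\le R'$. Indeed, such a point $z$ would give $N$ distinct zeros $z-v_l$ of $S$.

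Let $\chi_l$ be the weight centred at $x_l$. By (15),

$$
\psi_l(m+z)=\psi_l(m)\,e^{-(m_0z+z^2/2)/\sigma^2}T_l(z),\qquad
T_l(z)=\int S_{v(x)}(z)\frac{\chi_l(x)F(x)}{\psi_l(m)}dx.
$$

The logarithmic derivatives of $f$ and $q$ grow at most linearly, so $F(x)\ge e^{-C\sqrt L}F(x_0)$ for $|x-x_0|\le2$. Hence $\psi_l(m)\ge e^{-C\sqrt L}f(m)$, and the probability density $\chi_lF/\psi_l(m)$ is at most $e^{C\sqrt L}\chi_l$.

Also $|S_{v(x)}(z)|\le e^{C(1+|x-x_l|)}$, because $S(z-v)/S(-v)$ is the moment generating function of a variable bounded by $B/\sigma^2$. Since $L^{-1/4}/w^2$ is of larger order than $\sqrt L$, the region $|x-x_l|>L^{-1/8}$ has probability $o(1)$ and contributes $o(1)$ to $T_l$. On the remaining region, $v(x)-v_l=o(1)$. Consequently $T_l-S_{v_l}\to0$ uniformly on the disc, and uniformly in $\theta$ and $m$.

Let $Q_0$ range over all laws on $[-B,B]$, $\sigma$ over $[\sigma_0,\sigma_1]$, and the sign over $\pm$. The resulting tuples $(S_{v_1},\dots,S_{v_N})$ form a compact set for the uniform norm on the disc.

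For each such tuple, Theorem 8.2 gives functions $h_l$, holomorphic on $|z|<R'$, with $\sum_lh_lS_{v_l}=1$. They are bounded on $\mathcal R_0$. For every tuple $(T_l)$ close enough to it, $|\sum_lh_lT_l|\ge1/2$ on $\mathcal R_0$. The functions $\bar h_l=h_l/\sum_ih_iT_i$ then satisfy $\sum_l\bar h_lT_l=1$. A finite covering shows that, for large $L$, such $\bar h_l$ exist with $|\bar h_l|\le C$ on $\mathcal R_0$.

The functions

$$g_l(m+z)=\bar h_l(z)\,e^{(m_0z+z^2/2)/\sigma^2}/\psi_l(m)$$

satisfy $\sum_lg_l\psi_l=1$ and $|g_l|\le e^{C\sqrt L}/f(m)$ on $\mathcal R_m$.

### 6.3. The class $\Theta_3$

Take $\chi=1$, so that $\psi=f$. For real $y$ and $|v|\le H$,

$$
|f(y+iv)|=e^{v^2/(2\sigma_0^2)}\Big|\int f(x)\phi_{\sigma_0}(y-b(x))e^{ivb(x)/\sigma_0^2}dx\Big|\ge\cos(HB/\sigma_0^2)\,f(y).
$$

The cosine is positive by the assumption on $H$. By Lemma 5.1(c), $f(y)\ge e^{-C\sqrt L}f(m)$ for $|y-m|\le R$. We take $g_1=1/f$. $\square$

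## 7. Proofs of the lower bounds

In this section $\sigma\equiv\sigma_0$, $U_i=0$ and $\phi=\phi_{\sigma_0}$. For $|v|<\pi/2$, (3) gives

$$|f_\varepsilon(x+iv)|=(\cos v)^{-1/2}f_\varepsilon(x+\ln\cos v).$$

Fix $v\in(0,\pi/2)$. Shifting the line of integration by $\pm iv$ gives, for all real $m,z,\lambda$,

$$
\Big|\int\phi(x-m)f_\varepsilon(z-x)e^{i\lambda x}dx\Big|\le C_ve^{-v|\lambda|}\,(\phi*f_\varepsilon)(z-m+\ln\cos v).\tag{16}
$$

### 7.1. Proof of Theorem 4.1

The upper bounds follow from Corollary 3.1, with $g(x)=x$ and $h=2$.

The lower bound $c/n$ holds even when $X$ is observed. For $\Theta_1$ and $\Theta_3$, compare $b=0$ with $b=t\tanh$, where $t=c/\sqrt n$. The Kullback–Leibler divergence is at most $nt^2/(2\sigma_0^2)$. The responses differ by

$$t\int\{\tanh(x+d)-\tanh x\}\phi(x)dx+O(t^2),$$

and the integral is not zero. For $\Theta_2$, use the regular Gaussian family $b(x)=tx$, $\kappa<t<\min(a,K)$, in which $I=td$.

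It remains to treat $\Theta_3$ when $\beta:=B/\sigma_0^2>1$. Put $v_0=\pi/(2\beta)$ and fix $v\in(v_0,\pi/2)$.

*A randomized family.* Given a Borel function $e:\mathbb R\to[-1,1]$, let $X_{i+1}=BS_i+\sigma_0\xi_{i+1}$, where $S_i\in\{-1,1\}$ is drawn with conditional mean $e(X_i)$. When $|e|\equiv1$, this is the model of $\Theta_3$ with $b=Be$.

If $S_{i-1}$ has mean $p$, then $X_i$ has density $f_0+pf_1$, where

$$f_0(x)=e^{-B^2/(2\sigma_0^2)}\phi(x)\cosh(\beta x),\qquad f_1(x)=f_0(x)\tanh(\beta x).$$

For $l=0,1$, put $G_l=f_l*f_\varepsilon$ and $E_l=(ef_l)*f_\varepsilon$. Let $p_i=\mathbb E[S_{i-1}\mid Z_1,\dots,Z_{i-1}]$. The conditional density of $Z_i$ is $G_0+p_iG_1$, and

$$
p_1=\frac{\int ef_0}{1-\int ef_1},\qquad p_{i+1}=\frac{E_0+p_iE_1}{G_0+p_iG_1}(Z_i).\tag{17}
$$

The stationary density is $f=f_0+p_1f_1$, and the response is $I(e)=B\int e\,\{f(\cdot-d)-f\}$.

*Reduction to this family.* Every $e$ is a weak-star limit in $\mathbb L^\infty$ of functions with values in $\{-1,1\}$. Along such a sequence, $p_1$, $I$ and the values $E_l(z)$ converge; note that $|\int ef_1|\le\int|f_1|<1$. For fixed $n$, the density of $(Z_1,\dots,Z_n)$ then converges pointwise by (17), and hence in $\mathbb L^1$. A two-point lower bound for the randomized family is therefore also one for $\Theta_3$.

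*The two hypotheses.* We compare $e=0$, for which $I=0$ and the $Z_i$ are i.i.d. with density $G_0$, with

$$e(x)=\frac{\cos(\lambda x+\vartheta)}{4\cosh(\beta x)}.$$

Then $ef_0$ is a constant multiple of $\phi(x)\cos(\lambda x+\vartheta)$, and $G_0\ge c\,\phi*f_\varepsilon$. Convolution does not increase the chi-square divergence, so (16) gives

$$\int\frac{E_0^2}{G_0}\le Ce^{-2v\lambda}\int\frac{\phi(x+\ln\cos v)^2}{\phi(x)}dx\le Ce^{-2v\lambda}.$$

We have $|p_i|\le1/4$, $|G_1|\le G_0$ and $|E_1|\le G_0/4$. Thus (17) gives

$$|p_1|\le Ce^{-v\lambda},\qquad |p_{i+1}|\le\tfrac43|E_0/G_0|(Z_i)+\tfrac13|p_i|.$$

The density of $Z_i$ is at most $5G_0/4$. By induction, $\mathbb Ep_i^2\le Ce^{-2v\lambda}$ for all $i$. The chain rule bounds the Kullback–Leibler divergence between the two samples by $\sum_i\mathbb Ep_i^2\le Cne^{-2v\lambda}$. It is at most $1/8$ if $\lambda=(\ln n+C')/(2v)$ with $C'$ large.

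*Separation.* We have

$$I(e)=\frac B4\operatorname{Re}\Big(e^{i\vartheta}\int\frac{f_0(x-d)}{\cosh(\beta x)}e^{i\lambda x}dx\Big)+O(e^{-v\lambda}).$$

Move the line of integration to height $2v_0$, crossing the simple pole at $iv_0$. The integral equals

$$\frac{2\pi}\beta f_0(iv_0-d)\,e^{-v_0\lambda}+O(e^{-2v_0\lambda}).$$

Since $\cosh(i\pi/2-\beta d)=-i\sinh(\beta d)\ne0$, a suitable phase $\vartheta$ gives $|I(e)|\ge ce^{-v_0\lambda}$.

Le Cam's two-point inequality bounds the minimax risk below by $cn^{-v_0/v}$. As $v\uparrow\pi/2$, the exponent $v_0/v$ tends to $\sigma_0^2/B$. $\square$

### 7.2. Proof of Proposition 4.1

Let $\lambda=2\ln n$ and $b_\pm(x)=\pm c\lambda^{-\alpha}\cos(\lambda x)$. Both models belong to $\Theta_1$ if $c$ is small. Expanding the transition densities in Fourier series in $x$ gives

$$k_+(x,y)-k_-(x,y)=2\sum_{l\text{ odd}}c_l(y)e^{il\lambda x},\qquad\|c_l\|_1\le1.$$

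Use (10) with the stationary start, no shocks and $\tau=\sigma_0$. By (16) with $v=1$, we have $\sup_mr(m)\le Ce^{-\lambda}$.

For large $\lambda$, the kernel $k_-$ contracts the total variation distance between laws by a factor at most $1/2$. Hence $\|f_+-f_-\|_1\le2\sup_mr(m)$. The two sample laws are therefore within $Cne^{-\lambda}\to0$, while $\int_0^1(b_+-b_-)^2\ge c\lambda^{-2\alpha}$. The two-point inequality concludes the proof. $\square$

### 7.3. Proof of Proposition 4.2

Fix $B_0\in(\sigma_0^2,B)$ and let $b_0(x)=B_0\operatorname{erf}(Nx)$. This function is odd, entire and bounded on horizontal strips. The stationary density $f$ of the corresponding model $\theta_0$ is even, and

$$f(x)=\phi(x)\,\mathbb E\big[\cosh(xM/\sigma_0^2)e^{-M^2/(2\sigma_0^2)}\big],\qquad M=b_0(X_0).$$

In particular, $\phi/f$ is bounded and has a bounded derivative on $\mathbb R$.

As $N\to\infty$, $|M|\to B_0$ in probability. So $f$ converges locally uniformly on $\mathbb C$ to a multiple of $\phi(z)\cosh(B_0z/\sigma_0^2)$. By Hurwitz's theorem, we can fix $N$ so that $f$ has a zero $z_0$ with $0<\operatorname{Im}z_0<\pi/2$ and $f(z_0-d)\ne0$. Choose $\operatorname{Im}z_0<v'<v<\pi/2$.

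The integrable real function $G=\phi\,f(\cdot-d)/f$ has a pole at $z_0$, so it has no holomorphic extension to the strip $|\operatorname{Im}z|<v'$. Consequently $|G^*(\lambda)|\ge e^{-v'\lambda}$ along some sequence $\lambda\to\infty$. For such $\lambda$, put $t=e^{-v\lambda}$ and

$$b_\lambda(x)=b_0(x)+t\cos(\lambda x+\vartheta)\,\phi(x)/f(x).$$

These models lie in $\Theta_1$ when $K$ and $\lambda$ are large.

Taylor's formula gives

$$f(x)(k_\lambda-k_0)(x,y)=-t\cos(\lambda x+\vartheta)\,\phi(x)\,\phi'(y-b_0(x))+O(t^2)\quad\text{in }\mathbb L^1(\mathbb R^2).$$

Convolve with $f_\varepsilon$ in the variable $x$, and shift the contour by $\pm iv$ as in (16). Since $b_0$ is bounded on the strip, the first term then has norm at most $Cte^{-v\lambda}=Ct^2$. So the two laws of $(Z_0,X_1)$ are within $Ct^2$ when both chains start from $f$.

The drifts are uniformly bounded, so the kernels are uniform strict contractions in total variation. It follows that $\|f_\lambda-f\|_1\le Ct^2$. The stationary laws of $(Z_0,Z_1)$ are thus within $Ce^{-2v\lambda}$.

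On the other hand, for a suitable phase $\vartheta$, the responses differ by

$$t\int\cos(\lambda x+\vartheta)(G-\phi)(x)\,dx+O(t^2)=t|G^*(\lambda)|+O(t^2)\ge ce^{-(v+v')\lambda}.$$

This proves the proposition with $\nu=(v+v')/(2v)<1$. $\square$

## 8. Appendix

THEOREM 8.1 (Hairer and Mattingly (2011)). *Let $P$ be a Markov kernel and $V\ge0$ a measurable function with $PV\le a'V+C$, where $a'<1$. Suppose that, for some $R>2C/(1-a')$, some $c>0$ and some probability measure $\mu_0$, we have $P(x,\cdot)\ge c\mu_0$ whenever $V(x)\le R$. Then $P$ has a unique invariant law. Moreover there are $s>0$ and $q<1$, depending only on $a',C,R,c$, such that*

$$\int(1+sV)\,d|\mu_1P-\mu_2P|\le q\int(1+sV)\,d|\mu_1-\mu_2|$$

*for all probability measures $\mu_1,\mu_2$.*

The norm and the factor $q$ depend only on the constants. The inequality can therefore be iterated along different kernels sharing those constants, as in Lemma 5.1(a).

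THEOREM 8.2 (see Rudin (1987), Theorem 15.15). *If $F_1,\dots,F_N$ are holomorphic on an open disc and have no common zero, there are holomorphic functions $h_1,\dots,h_N$ on that disc with $\sum_lh_lF_l=1$.*
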